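# The Exact Escape Exponent of Delightful Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Delightful Policy Gradient (DG) weights each policy-gradient term by a sigmoid of advantage times surprisal. Mei and Osband (2026) bounded the time at which its zero-temperature flow first leaves a sector next to a sub-optimal corner. We determine the worst-case running time of the discrete algorithm over the whole simplex, at every temperature and every step size. In a $K$-armed bandit with distinct rewards, suppose the optimal arm starts with probability at least $p$. Then reaching sub-optimality $\delta$ takes $\widetilde\Theta(p^{-\kappa})+\Theta(\delta^{-\nu})$ iterations in the worst case, and both exponents have closed forms. The escape exponent $\kappa$ falls from $K-1$ for ordinary policy gradient to $2-2/K$ at low temperature, while $\nu$ rises from $1$ to $2$. In particular, the $O(1/t)$ rate reported for DG does not hold for DG itself; its proof concerns a different, multiplicative update. We prove that DG converges globally in all acyclic MDPs and all two-action MDPs. For the multiplicative update we prove a dimension-free $O(\log t/t)$ bound in every finite MDP, and show that the logarithm is necessary.

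## 1 Introduction

A softmax policy that rarely plays the best action is slow to find it. Policy gradient (PG) eventually converges at rate $O(1/t)$ [Mei et al., 2020a], but it may first spend a long time near an inferior deterministic policy [Mei et al., 2020b; Li et al., 2023]. Delightful Policy Gradient [Osband, 2026] damps the gradient terms of rare actions with negative advantage, and Mei and Osband [2026] showed that this helps near such corners. How much time does it save over an entire run?

Their escape theorem leaves this open. It concerns the continuous-time flow at zero temperature, started with $\pi_0(j)=1-\varepsilon_0$ on a sub-optimal arm and $\pi_0(1)\ge\varepsilon_0/K$ on the optimal arm. Its bound, of order $\varepsilon_0^{-1}\log(1/\varepsilon_0)$, applies only until the trajectory leaves this sector. The slowest runs start outside the sector, and a run can pass through several corners.

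We answer the question for bandits and draw consequences for MDPs. First, we prove upper and lower bounds on the full convergence time that match up to a polylogarithmic factor (Theorem 1). The time is of order $p^{-\kappa}+\delta^{-\nu}$, with the following exponents, where $\Delta_{1K}$ is the range of the rewards.

| Temperature $\eta$ | Escape exponent $\kappa$ | Accuracy exponent $\nu$ |
|---|---|---|
| at most the smallest reward gap, including $0$ | $2-2/K$ | $2$ |
| general | equation (5) | $1+\min\{1,\Delta_{1K}/\eta\}$ |
| $\infty$ (PG) | $K-1$ | $1$ |

For $K\ge3$, every finite temperature therefore escapes polynomially faster than PG in the worst case. At low temperature the exponent is below $2$ for any number of arms.

Second, from the Mei–Osband sector the optimal arm takes over permanently in $\Theta(1/\varepsilon_0)$ steps (Corollary 1). This removes the logarithm, the first-exit restriction and the zero-temperature restriction from their theorem. Third, faster escape has a cost: at low temperature the final rate is $\Theta(t^{-1/2})$ (Corollary 2). Finally, we prove global convergence of DG in two classes of MDPs (Theorem 2). We also give a finite-time bound, of optimal worst-case order in $t$, for the update treated in their MDP theorem (Theorem 3 and Proposition 1).

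**Relation to prior work.** The division of arms into allies and harmful arms comes from Mei and Osband [2026], as does the observation that the gate suppresses harmful arms polynomially. Closest to our main result is Wang et al. [2026], who use conservation of the logit sum to prove an $\Omega(p^{-(K-1)})$ lower bound for PG. They also show that a different, off-policy algorithm escapes in $O(p^{-1}\log(1/p))$ steps. Our lower bound extends theirs to all temperatures, and our upper bound shows that theirs is tight. To our knowledge, no bound on the full convergence time of DG was previously known.

Conservation and the quantities $e^{-\theta(a)}$ also appear in Lattimore's [2026] analysis of stochastic PG. Convergence of exact PG at every step size is due to Liu et al. [2024], and Li et al. [2025] study general multiplicative updates driven by a function of the advantage. Theorem 3 adapts the telescoping argument of Agarwal et al. [2021] for natural policy gradient.

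## 2 Settings and Algorithms

Take a finite MDP with rewards in $[0,1]$ and discount $\gamma<1$, and a tabular softmax policy with finite initial logits. Let $U=Q^\pi-V^\pi$ be the advantage and $\sigma$ the logistic function. Suppressing the state, define
$$
w(a)=\sigma\!\left(\frac{U(a)\log(1/\pi(a))}{\eta}\right),\qquad g(a)=w(a)U(a),\qquad S=\sum_a\pi(a)g(a).
$$
We allow $\eta\in[0,\infty]$. At $\eta=0$ the gate is $\mathbf 1\{U(a)>0\}$, which gives the *enlightened gradient* (EG). At $\eta=\infty$ the gate is $1/2$, which gives PG with half the step size.

With step size $\alpha>0$, **DG** changes the logits at each state by
$$
\Delta\theta(a)=\alpha\,\pi(a)\bigl(g(a)-S\bigr).\tag{1}
$$
This is Algorithm 2 of Mei and Osband. It is also the update in their sector bounds and their tabular experiment. Their value-improvement identities, on which their convergence and rate proofs rest, instead use the **multiplicative update**
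$$
\pi_{t+1}(a)\propto\pi_t(a)\,e^{\alpha g_t(a)}.\tag{2}
$$
All our results concern (1), except Theorem 3 and Proposition 1.

**Definition 1 (Bandit).** There are $K\ge2$ arms with $1\ge r(1)>\dots>r(K)\ge0$, and $U(a)=r(a)-\pi^\top r$. We write $\Delta_{ab}=r(a)-r(b)$ and $\delta_t=r(1)-\pi_t^\top r$.

In bandits, $c$ and $C$ denote positive constants that may change from line to line. They depend on $K,r,\alpha,\eta$, but not on the initial policy. We write $x\asymp y$ for $cy\le x\le Cy$.

Three elementary facts hold for any rewards in $[0,1]$. Update (1) conserves $\sum_a\theta(a)$. Every $g(a)$ lies in $[\min U,\max U]$, so $|g(a)-S|\le1$; hence $|\Delta\theta(a)|\le\alpha\pi(a)$, and one step changes each probability by a factor of at most $e^\alpha$. Lastly, since $\sum_a\pi(a)U(a)=0$,
$$
S=\sum_a\pi(a)\,\bigl|w(a)-\tfrac12\bigr|\,|U(a)|.\tag{3}
$$
Keeping only the term $a=k$ in (3) gives
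$$
\Delta\theta(k)\le-\tfrac\alpha2\,\pi(k)^2\,|U(k)|\qquad\text{whenever }U(k)<0.\tag{4}
$$

## 3 The Mechanism in Bandits

This section is informal and is not used in the proofs. Near corner $j$, call the arms $i<j$ *allies* and the arms $k>j$ *harmful*. Normalize the logits so that $Z_t=\sum_ae^{\theta_t(a)}$ starts at $1$.

**The trap still deepens.** Suppose the allies are very rare, so their logits hardly move. A harmful arm is pushed down to probability about $t^{-v}$, where $v=1$ under PG and $v=1/2$ under EG. By conservation, the corner arm gains the logit that the harmful arms lose. With $m$ harmful arms,
$$
\log Z_t\approx m\,(v\log t-\log Z_t),\qquad\text{so}\qquad Z_t\approx t^{z},\quad z=\frac{mv}{m+1}.
$$

**Escape.** The optimal arm now has probability about $p\,t^{-z}$, and its logit rises at that speed. It has moved by a constant once $p\,t^{1-z}\approx1$. Taking $m=K-2$ predicts the exponents $K-1$ and $2-2/K$.

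**Several corners.** During an escape the corner logit falls, so harmful arms regain probability. They can then feed the next corner, and the former corner arm joins them. The main work in the upper bound is to show that these effects cannot compound.

## 4 Corner Escape

We introduce a change of time that is valid on the whole simplex, sharpen it near the corners, and then state the main theorem. Complete proofs are in Appendix A.

### 4.1 A Reciprocal Clock

Normalize $e^{\theta_0(a)}=\pi_0(a)$ and put
$$
x_t(a)=e^{-\theta_t(a)},\qquad Z_t=\sum_ae^{\theta_t(a)},\qquad \tau_t=\sum_{n<t}\frac1{Z_n},\qquad c_0=\frac{e^{-\alpha}}K.
$$
On the clock $\tau$, each $x(a)$ moves at bounded speed, however rare the arm is. The next two lemmas allow ties and time-varying rewards $r_t\in[0,1]^K$, which we need for MDPs.

**Lemma 1 (Clock bound).** *Let $O$ be a set of arms, $a^*\in O$ and $d>0$. Suppose that at all times $r_t(a^*)-r_t(b)$ is at least $d$ for $b\notin O$ and at least $-d/2$ for $b\in O$. Let $T_0$ be the first time with $\pi_t(O)\ge c_0$. Then, with $C$ depending only on $K,\alpha,d$,*
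$$
\tau_{T_0}\le\frac{C}{\pi_0(a^*)},\qquad T_0\le C\prod_a\max\left\{1,\frac{\pi_0(a)}{\pi_0(a^*)}\right\}.
$$

**Lemma 2 (Convergence under drifting rewards).** *If $r_t\to r$ and $O=\arg\max_a r(a)$, then $\pi_t(O)\to1$.*

### 4.2 Corner Bounds

For $j<k$ define
$$
v_{jk}=\max\left\{\frac12,\ \frac{\eta}{\eta+\Delta_{jk}}\right\},
$$
with $v_{jk}=1$ at $\eta=\infty$. This is a non-increasing function of the gap $\Delta_{jk}$.

**Lemma 3 (Two-sided drift).** *There is $\bar\varepsilon\in(0,1/2)$ such that, on each neighborhood $N_j=\{\pi:\varepsilon:=1-\pi(j)<\bar\varepsilon\}$,*
$$
\Delta\theta(i)\asymp\pi(i)\quad(i<j),\qquad\quad -\Delta\theta(k)\asymp\pi(k)\,\varepsilon+\pi(k)^{1/v_{jk}}\quad(k>j).
$$

**Lemma 4 (Order of corners).** *There is a constant $n_0$ with the following properties.*

1. *Every trajectory enters some $N_j$ within $n_0$ steps.*
2. *A trajectory in $N_j$, $j\ge2$, eventually leaves it. Within $n_0$ further steps it enters some $N_i$ with $i<j$.*
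3. *A trajectory with $\pi(1)\ge c_0$ enters $N_1$ within $n_0$ steps, and no trajectory leaves $N_1$.*

### 4.3 Escape Time

Define
$$
z=\max_{2\le j\le l\le K}\frac{\sum_{k=j+1}^{l}v_{jk}}{l-j+1},\qquad \kappa=\frac1{1-z},\qquad \nu=\frac1{v_{1K}}.\tag{5}
$$
Let $T(p,\delta)$ be the smallest $T$ such that $\delta_t\le\delta$ for all $t\ge T$ and all full-support initial policies with $\pi_0(1)\ge p$.

**Theorem 1 (Exact exponents).** *Fix a bandit as in Definition 1, any step size $\alpha>0$ and any temperature $\eta\in[0,\infty]$. There are $c,C,\bar\delta>0$ such that, for all $p\in(0,1/2]$ and $\delta\in(0,\bar\delta]$,*
$$
c\left(p^{-\kappa}+\delta^{-\nu}\right)\ \le\ T(p,\delta)\ \le\ C\left(p^{-\kappa}\log^C(e/p)+\delta^{-\nu}\right).
$$
*For $\eta=\infty$ the logarithmic factor can be omitted.*

**Proof sketch.** The lower bound carries out the calculation of Section 3 at the corner attaining the maximum in (5). For the upper bound we use a potential that essentially cannot increase while a trap deepens. It can increase later, when harmful arms give up logit they have stored. We track these reserves arm by arm and show that they pay for every such increase. The term $\delta^{-\nu}$ comes from Lemma 3 at the optimal corner.

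For example, Mei and Osband illustrate DG with $r=(1,0.9,0.1)$ and $\eta=1$. There $(\kappa,\nu)=(18/13,\,19/10)$, against $(2,1)$ for PG.

**Corollary 1 (Sharp escape from the sector).** *Let $j\ge2$, $\pi_0(j)=1-\varepsilon_0$ with $\varepsilon_0\le1/4$, and $\pi_0(1)\ge\varepsilon_0/K$. At every temperature and step size,*
$$
\pi_t(j)>\tfrac12\ \text{ for all }t<\frac1{4\alpha\varepsilon_0},\qquad\quad\pi_t(1)>\tfrac12\ \text{ for all }t\ge\frac C{\varepsilon_0}.
$$

The corollary includes PG. Inside the sector, gating can therefore improve only the constant. Its polynomial advantage arises outside the sector.

### 4.4 Global Convergence Rate

**Corollary 2 (Final rate).** *For every full-support initial policy there are $c',C'>0$ such that*
$$
c'\,t^{-v_{12}}\le\delta_t\le C'\,t^{-v_{1K}}\qquad(t\ge1).
$$
*Thus $\delta_t=\Theta(t^{-1/2})$ when $\eta\le\Delta_{12}$, and $t\,\delta_t\to\infty$ at every finite temperature.*

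**Remark 1 (The two updates differ).** Update (2) never decreases the value, but update (1) can. Take EG with $r=(1,\frac12,0)$ and $\pi=(u,1-5u,4u)$. As $u\to0$,
$$
\Delta\theta=\alpha\,(u/2,\,-u/2,\,0)+O(u^2),\qquad \bigl(\pi(a)U(a)\bigr)_a=(u/2,\,3u/2,\,-2u)+O(u^2).
$$
The value changes by $-\alpha u^2/2+O(u^3)$. For this reason our bandit proofs do not use value improvement.

## 5 Extension to Finite MDPs

Call an MDP *acyclic* if its states can be ordered so that all transitions move forward, apart from absorbing states with zero reward. Finite-horizon problems have this form when time is part of the state.

**Theorem 2 (Global convergence of DG).** *Run (1) in a finite MDP with any $\alpha>0$ and $\eta\in[0,\infty]$.*

1. *If the vector $V^{\pi_t}$ converges, its limit is $V^*$.*
2. *It converges if the MDP is acyclic or has two actions.*
3. *If it converges and the optimal policy is unique, then $\|V^*-V^{\pi_t}\|_\infty=O(t^{-1/2})$. For EG with at least two actions, the rate is $\Theta(t^{-1/2})$.*

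**Proof sketch.** Each state runs a bandit with rewards $Q^{\pi_t}(s,\cdot)$. By Lemma 2, the policy becomes greedy wherever these rewards converge.

For update (2), Mei and Osband assume a unique optimal policy, a uniform lower bound on state visitation and a small step size. They obtain an $O(1/t)$ rate after an unquantified burn-in. The next bound needs none of these assumptions and holds from the first step.

**Theorem 3 (Dimension-free rate for the multiplicative update).** *Run (2) in any finite MDP with any $\alpha>0$ and $\eta\in[0,\infty]$. Let $a^*(\cdot)$ be a deterministic optimal policy and $L_0=\max_s\log(1/\pi_0(a^*(s)|s))$. For every $T\ge1$,*
$$
\|V^*-V^{\pi_T}\|_\infty\le\frac4T\left(\frac{L_0}{\alpha(1-\gamma)}+\frac1{(1-\gamma)^2}+\frac{1+\log T}{\alpha(1-\gamma)^2}\right).
$$

**Proof sketch.** We bound each log-normalizer by the one-step improvement plus its square root. Telescoping then bounds the cumulative sub-optimality in terms of its own square root.

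The logarithm cannot be removed from a bound that is uniform over MDPs.

**Proposition 1.** *Take $\gamma=1/2$, $\alpha=1$, $\eta=0$ and uniform initialization. There is an absolute constant $c>0$ such that, for every large $T$, some MDP with three states and three actions has $\|V^*-V^{\pi_T}\|_\infty\ge c\log T/T$ under (2).*

## 6 Conclusion

The temperature of DG trades escape speed against final accuracy. Lowering it reduces the escape exponent from $K-1$ to $2-2/K$ and raises the accuracy exponent from $1$ to $2$. Equation (5) gives both exponents at every intermediate temperature.

All results assume exact updates and tabular policies. The constants in Theorem 1 depend on the instance and are not explicit, and we do not know whether its logarithmic factor is needed. We also leave open whether update (1) converges in every MDP with cycles and three or more actions. By Theorem 2, it could fail only if the values oscillate forever.

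## References

- A. Agarwal, S. Kakade, J. Lee and G. Mahajan (2021). On the theory of policy gradient methods: optimality, approximation, and distribution shift. *JMLR*.
- S. Kakade and J. Langford (2002). Approximately optimal approximate reinforcement learning. *ICML*.
- T. Lattimore (2026). A Lyapunov analysis of softmax policy gradient for stochastic bandits. arXiv:2603.26547.
- G. Li, Y. Wei, Y. Chi and Y. Chen (2023). Softmax policy gradient methods can take exponential time to converge. *Mathematical Programming*.
- W. Li, J. Liu and K. Wei (2025). $\phi$-Update: a class of policy update methods with policy convergence guarantee. *ICLR*.
- J. Liu, W. Li and K. Wei (2024). Elementary analysis of policy gradient methods. arXiv preprint.
- J. Mei and I. Osband (2026). Delightful gradients accelerate corner escape. arXiv:2605.11908.
- J. Mei, C. Xiao, C. Szepesvári and D. Schuurmans (2020a). On the global convergence rates of softmax policy gradient methods. *ICML*.
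- J. Mei, C. Xiao, B. Dai, L. Li, C. Szepesvári and D. Schuurmans (2020b). Escaping the gravitational pull of softmax. *NeurIPS*.
- I. Osband (2026). Delightful policy gradient. arXiv:2603.14608.
- Z. Wang, Y. Chen, Y. Li and B. Ding (2026). Fine-tuning on self-generated and reward-weighted data: learning dynamics, convergence rates, and benefits of off-policyness. arXiv:2609.36945.

## Appendix A: Proofs

### A.1 Proof of Lemma 1 (Clock bound)

**From clock time to iterations.** Put $h(a)=g(a)-S\in[-1,1]$ and $\phi(u,h)=(e^{-\alpha uh}-1)/u$. Since $x_t(a)\pi_t(a)=1/Z_t$,
$$
x_{t+1}(a)-x_t(a)=\frac{\phi(\pi_t(a),h_t(a))}{Z_t},\qquad |\phi|\le A:=e^\alpha-1.\tag{6}
$$
Hence $x_t(a)/x_0(a)\le1+A\tau_t\pi_0(a)$. By conservation,
$$
e^{\theta_t(i)}=\pi_0(i)\prod_{a\ne i}\frac{x_t(a)}{x_0(a)}.
$$
Summing over $i$ gives $AZ_t\le F'(\tau_t)$, where $F(\tau)=\prod_a(1+A\tau\pi_0(a))$. Since $F$ is convex on $[0,\infty)$, we have $F(\tau_{t+1})\ge F(\tau_t)+F'(\tau_t)/Z_t\ge F(\tau_t)+A$. Therefore $At\le F(\tau_t)$.

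**Bounding the clock.** Let $t<T_0$, and let $b$ be a most likely arm at time $t+1$. Then $\pi_t(b)\ge c_0>\pi_t(O)$, so $b\notin O$ and $\pi_t(b)>\pi_t(a^*)$. Also $U_t(a^*)\ge d/4$, because $\pi_t(O)<1/2$.

If $U_t(b)\le0$, then $g_t(a^*)-g_t(b)\ge d/8$. Otherwise $a^*$ has both the larger advantage and the larger surprisal. Then $w_t(a^*)\ge w_t(b)\ge1/2$, and the difference is at least $d/2$.

The function $\phi$ is non-decreasing in $u$, being a difference quotient of a convex function. It also satisfies $\partial_h\phi\le-\alpha e^{-\alpha}$. Thus
$$
\phi(\pi_t(a^*),h_t(a^*))\le\phi(\pi_t(b),h_t(b))-\alpha e^{-\alpha}d/8.
$$
By (6), the non-negative quantity $x_t(a^*)-\min_ax_t(a)$ falls by at least $\alpha e^{-\alpha}d/(8Z_t)$ in this step. It starts below $1/\pi_0(a^*)$. So $\tau_t\le8e^\alpha/(\alpha d\,\pi_0(a^*))$ for every finite $t\le T_0$. Substituting in $At\le F(\tau_t)$ shows that $T_0$ is finite and gives both bounds. ∎

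### A.2 Proof of Lemma 2 (Drifting rewards)

Assume that $O$ omits some arm. From some time on, the hypothesis of Lemma 1 holds with a fixed $d$ for every $a^*\in O$, so $\pi_t(O)$ reaches $c_0$. Whenever it next drops below $c_0$, some arm of $O$ has probability at least $e^{-\alpha}c_0/K$. Restarting Lemma 1 shows that $\pi_t(O)$ returns to $c_0$ within a bounded number of steps. Hence $\liminf\pi_t(O)>0$.

Among the arms with $\limsup\pi_t(k)>0$, choose $k$ with the smallest limiting reward. Suppose $k\notin O$. All arms with smaller limiting reward have vanishing probability, so $\limsup U_t(k)<0$. By (4), $\theta_t(k)\to-\infty$. Conservation keeps the largest logit bounded below, so $\pi_t(k)\to0$, a contradiction. Thus $k\in O$, and every arm outside $O$ has vanishing probability. ∎

### A.3 Proof of Lemma 3 (Two-sided drift)

We have $|U(a)-\Delta_{aj}|\le\varepsilon$, and (3) gives $0\le S\le\varepsilon$. For an ally $i$,
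$$
(\Delta_{ij}-\varepsilon)/2-\varepsilon\le g(i)-S\le1,
$$
which proves the first claim for small $\bar\varepsilon$.

For a harmful arm $k$, we may assume $|U(k)|\ge\Delta_{jk}/2$. Then $-\Delta\theta(k)\asymp\pi(k)(S+w(k))$. This settles $\eta=\infty$.

Let $\eta<\infty$. For small $\bar\varepsilon$, every $a\ne j$ has $|w(a)-\frac12|\ge\frac14$, so $S\asymp\varepsilon$ by (3). This settles $\eta=0$, because then $w(k)=0$ and $\pi(k)^2\le\pi(k)\varepsilon$.

For $0<\eta<\infty$, put $\beta=\Delta_{jk}/\eta$ and note that $w(k)\asymp\pi(k)^{|U(k)|/\eta}$. If $\pi(k)^{\beta/2}\le\varepsilon$, then $\pi(k)^{|U(k)|/\eta}$ and $\pi(k)^\beta$ are both at most $\varepsilon$. Otherwise $\varepsilon\log(1/\pi(k))\le(2/\beta)\,\varepsilon\log(1/\varepsilon)\le C$, so these two powers agree up to a constant factor. In both cases
$$
S+w(k)\asymp\varepsilon+\pi(k)^\beta\asymp\varepsilon+\pi(k)^{\min\{\beta,1\}}.
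$$
Finally, $1+\min\{\beta,1\}=1/v_{jk}$. ∎

### A.4 Proof of Lemma 4 (Order of corners)

Since $g$ is bounded, $\pi(a)g(a)$ extends continuously by zero to $\pi(a)=0$. The policy update is therefore a continuous map of the closed simplex. On each face it is DG for the corresponding smaller bandit. By Lemma 2, every point converges to the best vertex in its support.

Fix $m$ and $q_0>0$. The set of points that enter $N_1\cup\dots\cup N_m$ within $n$ steps is open. These sets increase with $n$ and cover the compact set $\{\pi:\pi(\{1,\dots,m\})\ge q_0\}$, so one of them contains it. Taking $m=K$ proves part 1, and taking $m=1$ proves the first claim of part 3.

A full-support trajectory leaves $N_j$, $j\ge2$, by Lemma 2. Now consider any step that leaves any $N_j$, and let $q$ be the total probability of the allies before that step. Then $\varepsilon\ge e^{-\alpha}\bar\varepsilon$. Since $\pi(j)$ decreases, some other logit gains more than $\theta(j)$, so $\Delta\theta(j)<\alpha q$. On the other hand, Lemma 3 and conservation give
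$$
\Delta\theta(j)\ge c\,\varepsilon(\varepsilon-q)-\alpha q.
$$
Thus $q$ is at least a positive constant. This is impossible for $j=1$, which completes part 3. For $j\ge2$, the compactness argument with $m=j-1$ proves part 2. ∎

### A.5 Proof of Theorem 1 (Lower bound in $p$)

We first record a consequence of Lemma 3. Let $t\ge1$, and suppose that $\pi_n\in N_j$ and $\theta_n(j)\le\theta_t(j)+1$ for all $n<t$. For $k>j$ and $v=v_{jk}$,
$$
x_{n+1}(k)^{1/v}-x_n(k)^{1/v}\ge c\,\bigl(x_n(k)\pi_n(k)\bigr)^{1/v}=c\,Z_n^{-1/v}\ge c\,e^{-\theta_t(j)/v}.
$$
Summing over $n<t$ and taking logarithms gives
$$
\theta_t(k)\le\theta_t(j)-v_{jk}\log t+C.\tag{7}
$$

Choose $(j,l)$ attaining the maximum in (5). Fix $h>0$ with $2e^2Kh<\bar\varepsilon$, and let $p\le h$. Give each ally probability $p$, each harmful arm probability $h$, and arm $j$ the rest. Put $G_t=\sum_{i<j}(\theta_t(i)-\theta_0(i))$, and let $T_1$ be the first time with $G_t>1$.

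We show by induction that $\pi_t\in N_j$ for $t<T_1$. If this holds before time $t$, then ally logits have only risen and harmful logits have only fallen. Conservation gives $\theta_n(j)\le\theta_t(j)+1$ for $n\le t$. Hence $\pi_t(a)/\pi_t(j)\le2e^2h$ for all $a\ne j$, so $\pi_t\in N_j$.

For $1\le t<T_1$, conservation also gives
$$
\sum_{k=j}^l\theta_t(k)\ge\sum_{k=j}^l\theta_0(k)-1\ge-C.
$$
Together with (7), this yields $\theta_t(j)\ge z\log t-C$. So every ally has probability at most $ep/Z_t\le Cp(1+t)^{-z}$ for $0\le t<T_1$. Therefore $1<G_{T_1}\le Cp\,T_1^{1-z}$, that is, $T_1\ge cp^{-\kappa}$.

Before $T_1$ we have $\delta_t\ge\Delta_{12}/2$. Hence $T(p,\delta)\ge cp^{-\kappa}$ for $p\le h$ and $\delta<\Delta_{12}/2$. ∎

### A.6 Proof of Theorem 1 (Upper bound in $p$)

We bound the time to enter $N_1$. By Lemma 4 it suffices to bound $T_0$, the first time with $\pi_t(1)\ge c_0$. For $\eta=\infty$, Lemma 1 gives $T_0\le Cp^{-(K-1)}$, as required. Assume from now on that $\eta<\infty$, so $v_{jk}<1$ for $j<k$.

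Start at the first entry into a corner neighborhood and renormalize the logits there. This costs at most $n_0$ steps and a constant factor in $p$. All times below are less than $T_0$. Put $L=3+\log(1/p)$, and write
$$
x\preceq y\qquad\text{for}\qquad x\le y+C\log L.
$$
For $j\ge2$, the arms $k>j$ with $v_{jk}>z$ form an initial segment of $\{j+1,\dots,K\}$. So (5) gives
$$
\sum_{k>j}(v_{jk}-z)_+\le z.\tag{8}
$$

**Step 1: phases and the potential.** Lemma 4 divides time into fewer than $K$ *phases*. A phase consists of a stay in some $N_j$, $j\ge2$, followed by at most $n_0$ transit times before the first entry into a better corner neighborhood. Let $j_t$ be the corner of the current phase; it is non-increasing in $t$. Allies and harmful arms at time $t$ are defined relative to $j_t$.

Set $v_{ja}=1$ for $a<j$. With $j=j_t$, define
$$
\mu_t=\min_{a\ne j}\frac{\theta_t(j)-\theta_t(a)}{v_{ja}},\qquad f_t=\theta_t(j)-\mu_t,\qquad \Psi_t=f_t+(1-z)\mu_t=\theta_t(j)-z\mu_t.
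$$
Here $e^{\mu_t}$ is the current time scale. We call $f_t$ the *floor* and $\Psi_t$ the *potential*. By definition,
$$
\theta_t(a)\le f_t+(1-v_{ja})\mu_t=\Psi_t-(v_{ja}-z)\mu_t\qquad(a\ne j).\tag{9}
$$
A harmful arm is *tight* at time $t$ if the inequality in (9) is within $\log L$ of equality. We use four facts.

**(a)** *We have $\mu_t\ge-C$, $|f_{t+1}-f_t|\le C$ and $f_t\ge-L-C$. Up to a total error $C$, a logit is non-decreasing while its arm is an ally, and non-increasing once its arm is harmful.*

During a stay, $\mu_t\ge0$. At the end of a stay, in transit, and at the start of the next phase, both arm $j_t$ and some other arm have probability at least $c$. At those times $|\mu_t|\le C$ and $|\theta_t(j_t)-\log Z_t|\le C$. Since logit increments are bounded, the first two claims follow. Monotonicity follows from Lemma 3 and the bounded number of transit times. Finally, $f_t\ge\theta_t(1)\ge\log p-C$.

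**(b)** *We have $\sum_{t<T_0}e^{-\mu_t}\le CL$.*

By (6) and $\tau_{T_0}\le C/p$, no logit falls more than $CL$ below its initial value. By conservation, none rises more than $CL$ above it. During a stay, Lemma 3 gives
$$
e^{-\mu_t}\le4\max_{a\ne j}\pi_t(a)^{1/v_{ja}}\le C\sum_{a\ne j}|\Delta\theta_t(a)|.
$$
These logits are monotone during the stay, so the right side sums to at most $CL$. Transit times contribute at most $C$.

**(c)** *A logit moves by at most $C$ in total over the times when its arm is harmful and not tight.*

At such a time in a stay, $\pi_t(k)\le e^{-v_{jk}\mu_t}/L$ and $\varepsilon\le Ke^{-\mu_t/2}$. Lemma 3 gives $|\Delta\theta_t(k)|\le Ce^{-\mu_t}/L$. Now apply (b) and add the transit times.

**(d)** *If $f_t\ge y-C$ throughout $[s,u]$, then for every arm $a$, the numbers $\min\{\theta_s(a),y\}$ and $\min\{\theta_u(a),y\}$ differ by at most $C\log L$.*

Indeed $1/Z_t\le e^{-f_t}e^{-\mu_t}$, so (6) and (b) give $|x_u(a)-x_s(a)|\le CLe^{-y}$.

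By (b), $T_0\le CL\max_te^{\mu_t}$. It therefore suffices to fix an arbitrary time $t^*<T_0$ and prove
$$
\mu_{t^*}\preceq\kappa L.\tag{10}
$$

**Step 2: the potential while a trap deepens.** We claim that
$$
\Psi_u\preceq\Psi_s\qquad\text{if }s\le u\text{ lie in one phase and }f_u=\min_{s\le t\le u}f_t.\tag{11}
$$
Let $j$ be the corner of this phase. Each ally has $\theta_u(i)\le f_u$, so (d) gives $\theta_u(i)\preceq\theta_s(i)$. By (a), ally logits are thus constant on $[s,u]$ up to $C\log L$. By conservation, $\theta_t(j)$ is non-decreasing there up to an error of the same order. The same then holds for every $\theta_t(j)-\theta_t(a)$, and hence for $\mu_t$.

Let $s_0$ minimize $\Psi$ on $[s,u]$, and let $k>j$. If $k$ is tight at some time in $[s_0,u]$, let $n$ be the last such time. By (c), tightness and (9),
$$
\theta_{s_0}(k)-\theta_u(k)\preceq\Psi_{s_0}-\Psi_n+(v_{jk}-z)(\mu_n-\mu_{s_0})\preceq(v_{jk}-z)_+(\mu_u-\mu_{s_0}).
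$$
If $k$ is never tight there, the final bound follows directly from (c). Sum over $k$, and use conservation and (8), to get $\theta_u(j)-\theta_{s_0}(j)\preceq z(\mu_u-\mu_{s_0})$. Hence $\Psi_u\preceq\Psi_{s_0}\le\Psi_s$, proving (11).

**Step 3: reserves.** Given numbers $b_k$, called *baselines*, define the reserves
$$
R_l(t)=\sum_{k\ge l}(\theta_t(k)-b_k)_+,\qquad R_{K+1}=0.
$$
Call a time $s$ *certified* by baselines $(b_k)_{k>j_s}$ if
$$
\Psi_s+(1-z)R_{j_s+1}(s)\preceq0,\tag{12}
$$
$$
b_l+(1-z)R_l(s)\preceq0\qquad\text{for all }l>j_s.\tag{13}
$$
Time $0$ is certified by zero baselines, since $\theta_0\le0$ and $\mu_0\ge0$. By (a), with fixed baselines we have $R_l(t)\preceq R_l(s)$ whenever $t\ge s$ and $l>j_s$.

We now describe a *round*. It starts at a certified time $s\le t^*$, and either proves (10) or produces a later certified time that is at most $t^*$. The constant in $\preceq$ may grow from one round to the next. Step 4 bounds the number of rounds independently of $p$.

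First replace $s$ by a minimizer of $f$ over the part of its phase that lies in $[s,t^*]$. By (11), it is still certified by the same baselines. Write $j=j_s$. Let $u$ be the first time in $(s,t^*]$ with $f_u<f_s$, or $u=t^*$ if there is none. Then $[s,u]$ contains the rest of the phase up to $t^*$, and $f_t\ge f_s-C$ on $[s,u]$.

Call $(k,t)$ a *breach* if $k>j$, $t\in(s,u]$, arm $k$ is tight at $t$, and $\theta_t(k)<b_k$.

*Case 1: there is no breach.* Set $b_a=f_s$ for $a\le j$. Then every arm satisfies
$$
\min\{\theta_s(a),b_a\}\preceq\min\{\theta_u(a),b_a\}.
$$
For $a\le j$ this is (d). For $a>j$, let $n$ be the last time in $[s,u]$ such that $n=s$ or $\theta_n(a)\ge b_a$. The arm is not tight on $(n,u]$, so (c) gives $\theta_n(a)\preceq\theta_u(a)$, which implies the claim.

Since $\theta=\min\{\theta,b\}+(\theta-b)_+$, conservation yields
$$
R_1(u)\preceq R_1(s)=(\mu_s)_++R_{j+1}(s).
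$$
Combining this with (12) and $\mu_s\ge-C$,
$$
f_s+(1-z)R_1(u)\preceq0.\tag{14}
$$
Let $i=j_u\le j$. Because $\theta_u(i)-b_i=\mu_u+f_u-f_s\ge\mu_u-C$, we also have
$$
\mu_u+R_{i+1}(u)\preceq R_1(u).\tag{15}
$$
If $u=t^*$, then (14), (15) and (a) give $\mu_{t^*}\preceq-f_s/(1-z)\preceq\kappa L$, which is (10).

Otherwise $f_u<f_s$, and $u$ lies in a later phase. Then (14) and (15) give (12) at $u$. Condition (13) follows from (14) for $i<l\le j$, and is inherited from time $s$ for $l>j$. So $u$ is certified.

*Case 2: there is a breach.* Choose a breach $(k,s')$ with $k$ as large as possible, and then with $s'$ as late as possible. Put $i=j_{s'}\le j$ and $v=v_{ik}\le v_{jk}$. Tightness gives
$$
f_{s'}+(1-v)\mu_{s'}\preceq\theta_{s'}(k)<b_k.\tag{16}
$$
For $i<a<k$ we have $v_{ia}\ge v$, so (9) and (16) give $\theta_{s'}(a)\preceq b_k$. Give each such arm the new baseline $b_k$, and keep the baselines of arms $k,\dots,K$. The new reserves $R'$ satisfy
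$$
R'_l(s')\preceq R_k(s)\qquad(i<l\le k).
$$
Thus (13) holds at $s'$. To obtain (12), it is enough to show
$$
\Psi_{s'}+(1-z)R_k(s)\preceq0.\tag{17}
$$
If $v\le z$, then (16) gives $\Psi_{s'}\preceq b_k$, and (17) follows from (13) at time $s$.

If $v>z$, then (16), (a) and (9) give
$$
f_{s'}+(1-v)\mu_{s'}\preceq\theta_s(k)\preceq f_s+(1-v)\mu_s.
$$
Since $f_{s'}\ge f_s-C$ and $v<1$, it follows that $\mu_{s'}\preceq\mu_s$. Adding $v-z$ times this inequality to the last display gives $\Psi_{s'}\preceq\Psi_s$. Now (17) follows from (12) at time $s$. So $s'$ is certified.

**Step 4: termination.** A round that neither proves (10) nor reaches a later phase falls under Case 2. Suppose that two consecutive rounds stay in the same phase, with chosen breaches $(k,s')$ and $(k',s'')$. Then $s''$ lies in the interval $(s',u]$ of the first round, and the baselines of arms $k,\dots,K$ have not changed. The choice of $(k,s')$ therefore forces $k'<k$.

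Hence there are at most $K$ rounds per phase and at most $K^2$ in total. This proves (10), and so $T_0\le p^{-\kappa}L^C$. ∎

### A.7 Completion of Theorem 1 and proofs of Corollaries 1 and 2

**The optimal corner.** Restart time at entry into $N_1$. The trajectory stays there, and $\theta_t(1)$ is non-decreasing. So (7) gives $\pi_t(k)\le Ct^{-v_{1k}}$ for $k\ge2$. Thus $\delta_t\le Ct^{-v_{1K}}$, uniformly in the entry point. With A.6, this proves the upper bound in Theorem 1.

Put $\varepsilon_t=1-\pi_t(1)$ and $v=v_{12}$. By Lemma 3 and conservation, every logit increment in $N_1$ is at most $C\varepsilon_t^{1/v}$ in absolute value. Hence
$$
\varepsilon_{t+1}\ge\varepsilon_t\exp(-C\varepsilon_t^{1/v}),\qquad\text{so}\qquad\varepsilon_{t+1}^{-1/v}\le\varepsilon_t^{-1/v}+C.\tag{18}
$$
Since $\delta_t\ge\Delta_{12}\varepsilon_t$, Corollary 2 follows.

Apply (18) to the two-armed bandit on $\{1,K\}$, started at a fixed interior point near its optimal corner. Its sub-optimality is at least $c(1+t)^{-v_{1K}}$. By the continuity shown in A.4, for each $t$ some full-support policy with $\pi_0(1)\ge1/2$ has $\delta_t$ at least half as large. Thus $T(p,\delta)\ge c\delta^{-\nu}$ for small $\delta$. This bound also absorbs the bounded term $p^{-\kappa}$ when $p>h$. Together with A.5, it completes Theorem 1.

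**The sector.** Here $\pi_0(a)/\pi_0(1)\le K$ for $a\ne j$, and $\pi_0(j)/\pi_0(1)\le K/\varepsilon_0$. Lemmas 1 and 4 give permanent entry into $N_1$ within $C/\varepsilon_0$ steps.

For the lower bound, now put $\varepsilon_t=1-\pi_t(j)$. By conservation, every logit increment is at most $\alpha\varepsilon_t$ in absolute value. So $\varepsilon_{t+1}\le\varepsilon_te^{2\alpha\varepsilon_t}$, and $1/\varepsilon_{t+1}\ge1/\varepsilon_t-2\alpha$. For $t<1/(4\alpha\varepsilon_0)$ this gives $\varepsilon_t<2\varepsilon_0\le1/2$. ∎

### A.8 Proof of Theorem 2 (Global convergence of DG)

We use the performance difference identity [Kakade and Langford, 2002]. For any policies $\pi,\pi'$,
$$
V^{\pi'}(s)-V^\pi(s)=\mathbb E_{\pi'}\Bigl[\,\sum_{n\ge0}\gamma^nU^\pi(s_n,a_n)\Bigm|s_0=s\Bigr].\tag{19}
$$
At a fixed state, (1) is the bandit update with rewards $(1-\gamma)Q^{\pi_t}(s,\cdot)\in[0,1]$, step size $\alpha/(1-\gamma)$ and temperature $(1-\gamma)\eta$. By Lemma 2,
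$$
Q^{\pi_t}(s,\cdot)\to\bar Q(s,\cdot)\qquad\Longrightarrow\qquad V^{\pi_t}(s)\to\max_a\bar Q(s,a).\tag{20}
$$

**Part 1.** If $V^{\pi_t}$ converges, so does $Q^{\pi_t}$. By (20), the limit solves the Bellman optimality equation, so it equals $V^*$.

**Part 2.** In an acyclic MDP, apply (20) by backward induction from the absorbing states. With two actions $a,b$, the update is $\Delta\theta(a)=\alpha\pi(a)\pi(b)(g(a)-g(b))$, which has the sign of $Q(a)-Q(b)$. By (19) the values are non-decreasing, so they converge.

**Part 3.** Constants may now depend on the MDP and the trajectory. Let $\varepsilon_t(s)=1-\pi_t(a^*(s)|s)$. Identity (19) with $\pi=\pi^*$ gives $\|V^*-V^{\pi_t}\|_\infty\asymp\max_s\varepsilon_t(s)$.

Fix $s$. Eventually every $k\ne a^*(s)$ has $U_t(s,k)\le-c$. By (4), its logit falls by at least $c\,\pi_t(k|s)^2$ per step, and by conservation the optimal logit rises. Therefore $y_t=\pi_t(a^*(s)|s)/\pi_t(k|s)$ eventually satisfies $y_{t+1}\ge y_te^{c/y_t^2}$. So $y_{t+1}^2\ge y_t^2+2c$, which gives the upper bound.

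Under EG, eventually only $a^*(s)$ passes the gate. Then $S\le C\varepsilon_t(s)$, and all logit increments at $s$ are $O(\varepsilon_t(s)^2)$. The calculation (18) with $v=1/2$ gives the lower bound. ∎

### A.9 Proof of Theorem 3 (Dimension-free rate)

Put $H=1/(1-\gamma)$ and $\delta_t(s)=V^*(s)-V^{\pi_t}(s)$. Fix a state $s$, and let $\mathbb E$ denote the average over $a\sim\pi_t(\cdot|s)$. The normalizer in (2) is $W_t=\mathbb E\,e^{\alpha g_t}$. As in Mei and Osband's improvement identity,
$$
I_t:=\sum_a\pi_{t+1}(a|s)U_t(s,a)=\frac{\mathbb E[U_t(e^{\alpha g_t}-1)]}{W_t},
$$
and every term in the last average is non-negative. This holds at all states, so (19) gives $0\le I_t\le\delta_t(s)-\delta_{t+1}(s)$.

**The normalizer.** Let $y=\alpha(g_t)_+\le\alpha(U_t)_+$, $M=\mathbb E\,e^y\ge\max\{W_t,1\}$ and $u=\log M$. The function $m\mapsto(m-1)\log m$ is convex, so Jensen's inequality gives
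$$
\alpha I_t\ge\frac{\mathbb E[y(e^y-1)]}{M}\ge\frac{(M-1)\log M}{M}=u(1-e^{-u})\ge\frac{u^2}{1+u}.
$$
Solving for $u$ yields $\log W_t\le u\le\alpha I_t+\sqrt{\alpha I_t}$.

**Telescoping.** We always have $g_t\ge U_t/2$. Summing the increments of $\log\pi_t(a^*(s)|s)$ therefore gives
$$
\frac\alpha2\sum_{t<T}U_t(s,a^*(s))\le L_0+\alpha H+\sum_{t<T}\sqrt{\alpha I_t}.
$$
Let $D=\max_s\sum_{t<T}\delta_t(s)$ and $\lambda=1+\log T$. Summation by parts gives $\sum_{t<T}(t+1)I_t\le D$. By Cauchy–Schwarz, $\sum_{t<T}\sqrt{\alpha I_t}\le\sqrt{\alpha D\lambda}$.

These bounds hold at every state. Apply (19) with $\pi'=a^*(\cdot)$ and $\pi=\pi_t$, and sum over $t<T$:
$$
\alpha D\le2H(L_0+\alpha H)+2H\sqrt{\alpha D\lambda}\le2H(L_0+\alpha H)+\frac{\alpha D}2+2H^2\lambda.
$$
Thus $D\le4HL_0/\alpha+4H^2+4H^2\lambda/\alpha$. Since $\delta_t(s)$ is non-increasing, $\delta_T(s)\le D/T$. ∎

### A.10 Proof of Proposition 1 (The logarithm is necessary)

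Use states $s,s'$, an absorbing terminal state, and a parameter $\Delta\in(0,1/2)$. At $s'$ the three actions pay $1,0,0$ and terminate. At $s$, action 1 pays $\Delta$ and moves to $s'$, while actions 2 and 3 pay $1/2$ and $0$ and terminate. All constants below are independent of $\Delta$.

Let $m_t=1-V^{\pi_t}(s')$, so $m_0=2/3$. Update (2) gives
$$
\frac1{m_{t+1}}-\frac1{m_t}=(1-m_t)\frac{e^{m_t}-1}{m_t}.
$$
The right side is at least $1/3$, so $m_t\to0$. The right side therefore tends to $1$, and $t\,m_t\to1$.

At $s$, put $q_t=\pi_t(3|s)$. The advantages are
$$
U_t(2)=\frac{q_t}2+\pi_t(1|s)\Bigl(\frac{m_t}2-\Delta\Bigr),\qquad U_t(1)=U_t(2)+\Delta-\frac{m_t}2,\qquad U_t(3)\le0.
$$
All are at most $q_t/2+m_t/2+\Delta$, so $1/q_{t+1}\le(1/q_t+1)\,e^{m_t/2+\Delta}$. Since $m_t/2\le2/(3t)$ for large $t$, iteration gives
$$
\frac1{q_t}\le C\sum_{n=1}^t(t/n)^{2/3}\le Ct\qquad(1\le t\le1/\Delta).
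$$

Let $\rho_t=\log(\pi_t(2|s)/\pi_t(1|s))$. Then
$$
\rho_{t+1}-\rho_t=U_t(2)_+-U_t(1)_+\ge\min\{U_t(2)_+,\,m_t/2\}-\Delta.
$$
This is always at least $-\Delta$. Since $U_t(2)\ge q_t/2-\Delta$, it is at least $c_1/t-2\Delta$ for $1\le t\le1/\Delta$, with an absolute constant $c_1>0$. Hence, for $T\ge1/\Delta$,
$$
\rho_T\ge c_1\log(1/\Delta)-2\Delta T-C.
$$
Choose $\Delta=c_1\log T/(4T)$. For large $T$ we get $\rho_T\ge0$, so $\pi_T(1|s)\le1/2$. Actions 2 and 3 each lose at least $\Delta$ relative to $V^*(s)$. Therefore $V^*(s)-V^{\pi_T}(s)\ge\Delta/2=c_1\log T/(8T)$. ∎
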